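# Optimal Reductions for Agnostic Vector-valued Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for vector-valued learning depend only mildly on the number $c$ of outputs. The algorithms they cover minimize a convex surrogate, however, and exhaustive minimization of the classification error takes time exponential in $c$. We show that this exponential cost can be removed for every hypothesis class and every distribution, and we determine the price. Given agnostic learners for subproblems with $m$ classes, we learn $c$ classes, with overhead polynomial in $c$, to error $\alpha_m\,\mathrm{OPT}+\epsilon$, where
$$\alpha_m=1+\frac{1}{\lfloor (m+1)^2/4\rfloor-1}.$$
For every $m$, no black-box reduction has a smaller ratio for all $c$. For multi-label classification under the subset error, the optimal ratio from $m$ labels is $1+\Theta(1/m^2)$, and it is exactly $2$ from a single label. For precision at one, in contrast, it grows at least linearly in $c$. As an application, stochastic gradient descent approaches the best margin error of kernel predictors with per-output norm $B$ to any fixed accuracy in time $\mathrm{poly}(c)\,2^{O(B)}$.

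## 1 Introduction

A predictor for multi-class classification (MCC) or multi-label classification (MLC) consists of $c$ score functions. In MCC it returns the class with the largest score, and in MLC the signs of all scores. Since $c$ can be very large, a basic question is how much harder learning becomes as outputs are added.

On the statistical side much is known. Wu, Ledent, Lei and Kloft (2021) studied convex losses that are Lipschitz in the $\ell_\infty$-norm, together with strongly convex regularizers. For both regularized risk minimization and stochastic gradient descent (SGD), their excess risk bounds are polylogarithmic in $c$.

These guarantees concern the surrogate risk. Under label noise, the best surrogate risk in a class can be much larger than the best classification error $\mathrm{OPT}$, so they do not yield an error close to $\mathrm{OPT}$. To compete with $\mathrm{OPT}$ one faces a non-convex problem that couples all $c$ scores. Even when each score comes from a list of $N$ candidates, there are $N^c$ predictors to compare.

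The usual remedy is to train on a few outputs at a time and combine the results. The difficulty is that different subproblems may give up on different examples. Training each label separately, for instance, only guarantees subset error $c\cdot\mathrm{OPT}$. We ask how much must be lost when only $m$ outputs are ever trained together. Our results are the following.

1. We reduce $c$-class learning to $m$-class learning with approximation ratio $\alpha_m\le 1+4/m^2$. The reduction applies to any hypothesis class, preserves the input distribution, and has polynomial overhead for fixed $m$. Error $(1+\delta)\mathrm{OPT}+\epsilon$ therefore needs only subproblems with $O(1/\sqrt\delta)$ classes.

2. We prove a matching lower bound, including the constant, for every $m$. The optimal ratios from two, three and four classes are $2$, $4/3$ and $6/5$.

3. For MLC with the subset error, where there are $2^c$ possible predictions, we obtain an equally efficient reduction. Its ratio is $1+O(1/m^2)$, and this order is optimal. No comparable reduction exists for precision at one.

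4. For kernel predictors with a separate norm bound $B$ on each output, we give an SGD algorithm that approaches the best margin error. For fixed accuracy, its running time is polynomial in $c$ and $2^B$.

## 2 Related Work

Bounds with a logarithmic dependence on $c$ were obtained for MCC by Lei et al. (2019) and for regularized vector-valued learning by Wu et al. (2021). The subset loss and the multi-class hinge loss analyzed in the latter paper form the first level of our construction (Remark 1).

Classical reductions from MCC to binary classification include output codes and pairwise comparisons (Dietterich and Bakiri 1995; Allwein, Schapire and Singer 2000). Daniely, Sabato and Shalev-Shwartz (2012) compare their approximation and estimation errors. The closest earlier work is the error-correcting tournament of Beygelzimer, Langford and Ravikumar (2009). It converts binary errors and regrets into multi-class ones at the cost of a constant factor, with regret measured against the Bayes predictor. In MLC, voting among classifiers trained on small sets of labels was proposed by Tsoumakas and Vlahavas (2007). We know of no earlier efficient reduction whose ratio against the best hypothesis in an arbitrary class tends to one uniformly in $c$.

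Recent fully polynomial algorithms for multi-class linear classifiers reach error $\widetilde O(c^{3/2}\sqrt{\mathrm{OPT}})+\epsilon$ for Gaussian inputs (Diakonikolas, Iakovidis and Ma 2026) and $\widetilde O(c\,\mathrm{OPT})+\epsilon$ for log-concave inputs (Diakonikolas, Kane and Ma 2026). They need no base learner and are incomparable with our results. Cohen et al. (2025) shrink the label space in order to bound the sample complexity of agnostic MCC, without aiming at computational efficiency.

Our proofs use several known ideas. Low-degree polynomial majorants and their duals underlie approximate inclusion–exclusion (Linial and Nisan 1990) and bounded indistinguishability (Bogdanov et al. 2016). Interpolation at perfect squares follows Špalek (2008), and growing a short list of prefixes follows Goldreich and Levin (1989). Replacing weights by random labels is due to Kalai and Kanade (2009) and Feldman (2010). Our inner boosting loop is a version of the regularity argument of Trevisan, Tulsiani and Vadhan (2009). Theorem 4 uses the kernel of Shalev-Shwartz, Shamir and Sridharan (2011), with band-limited smoothing as in Diakonikolas, Kane and Nelson (2010).

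## 3 Problem Formulation and Results

### 3.1 Problem formulation

Let $\rho$ be a distribution on $\mathcal X\times\mathcal Y$, let $c\ge2$, and let $\mathcal H$ be any class of functions $h:\mathcal X\to\mathbb R^c$. All maps are assumed measurable. A rule $\psi$ turns a score vector $u\in\mathbb R^c$ into a prediction. Each nonempty $S\subseteq[c]=\{1,\dots,c\}$ defines a subproblem with answer set $\mathcal Y_S$ and rule $\psi_S$.

* **MCC.** Here $\mathcal Y_S=S$ and $\psi_S(u)=\arg\max_{j\in S}u_j$, with ties going to the smaller index.
* **MLC.** Here $\mathcal Y_S=\{\pm1\}^S$ and $\psi_S(u)=(\operatorname{sgn}u_j)_{j\in S}$, with $\operatorname{sgn}0=1$.

In both cases $\mathcal Y=\mathcal Y_{[c]}$, $\psi=\psi_{[c]}$, and
$$\mathrm{OPT}=\inf_{h\in\mathcal H}\Pr\big[\psi(h(x))\ne y\big].$$
In MLC this is the subset error: a prediction is correct only if all its labels are. A *predictor* maps each $x$ to a distribution $q(\cdot\mid x)$ over answers. Its error is $\mathrm{err}(q)=\mathbb E[1-q(y\mid x)]$.

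**Definition 1 (Base learners).** Base learners of *order* $m$, accuracy $\epsilon_0$ and sample size $n_0$ consist of one algorithm for each $S$ with $1\le|S|\le m$. Given $n_0$ independent examples $(x,b)$ from any distribution on $\mathcal X\times\mathcal Y_S$, that algorithm returns a predictor $g$ with
$$\mathbb E\,\mathrm{err}(g)\le\inf_{h\in\mathcal H}\Pr\big[\psi_S(h(x))\ne b\big]+\epsilon_0 .$$

**Definition 2 (Reduction).** Fix $c$ and $m$. Given $\epsilon\in(0,1/2]$, a *reduction of order $m$* names an accuracy $\epsilon_0>0$ and receives base learners of that accuracy, together with their sample size $n_0$. It may draw examples from $\rho$, call the base learners on samples of its choice, and evaluate the returned predictors. Calls are also allowed at prediction time. It has no other access to $\mathcal H$.

The numbers of examples and calls must be bounded by a polynomial in $n_0$. This polynomial and $\epsilon_0$ may depend arbitrarily on $c,m,\epsilon$, but on nothing else. The reduction has *ratio* $\alpha$ if its output $\hat q$ satisfies $\mathbb E\,\mathrm{err}(\hat q)\le\alpha\,\mathrm{OPT}+\epsilon$ for all $\epsilon,\mathcal X,\mathcal H,\rho$ and all base learners.

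To treat both tasks together, put
$$r=m\ \text{ for MCC }(m\ge2),\qquad r=m+1\ \text{ for MLC }(m\ge1),$$
and define
$$\beta_r=\frac1{\lfloor(r+1)^2/4\rfloor},\qquad \alpha_r=\frac1{1-\beta_r}\le1+\frac4{r^2}.$$

We use a lifted output space $\mathbb R^D$ with one coordinate for each pair $(S,b)$, where $1\le|S|\le m$ and $b\in\mathcal Y_S$. Thus $D\le(2c+1)^m$. Let
$$\mathcal A=\Big\{\mu\in\mathbb R^D:\ \sum_{b\in\mathcal Y_S}\mu_{S,b}=1\text{ for all }S\Big\},\qquad \mathcal M=\mathcal A\cap[0,1]^D .$$
A score vector $u$ is encoded as the point $\mathbf e(u)\in\mathcal M$ with coordinates $\mathbf e(u)_{S,b}=\mathbb I[\psi_S(u)=b]$. A general $\mu\in\mathcal A$ holds answers to the subproblems that need not be consistent with each other.

### 3.2 Main Results

Our first theorem turns such inconsistent answers into a prediction. It also bounds the error of that prediction by an affine function that is small on every score vector with the correct prediction. All proofs are in Appendix A.

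**Theorem 1 (Decoding).** Let $\xi\in(0,1/2]$ and $M=(4/\xi)^r$. Given $\mu\in\mathcal A$, one can compute a distribution $q_\mu$ supported on at most $1/\xi$ elements of $\mathcal Y$. Given also $y\in\mathcal Y$, one can compute an affine function $\Lambda_{\mu,y}:\mathbb R^D\to\mathbb R$. Both computations take $(c/\xi)^{O(m)}$ operations, and:

(a) $1-q_\mu(y)\le\Lambda_{\mu,y}(\mu)+\xi$.

(b) $\Lambda_{\mu,y}(\mathbf e(u))\le\alpha_r\,\mathbb I[\psi(u)\ne y]$ for every $u\in\mathbb R^c$.

(c) The gradient of $\Lambda_{\mu,y}$ lies in $[-M,M]^D$, and $\Lambda_{\mu,y}(\mathbf e(u))$ depends on at most $2/\xi$ coordinates of $u$.

**Remark 1.** For fixed $y$, the maximum of these affine functions is a convex surrogate loss on the lifted space. At $r=2$ it takes a familiar form. In MLC, put $t_j=\mu_{\{j\},+1}-\mu_{\{j\},-1}$. Each affine function is then zero or an average of terms $1-y_jt_j$. These are the linear pieces of the subset loss $\max_j(1-y_jt_j)_+$ analyzed by Wu et al. (2021). In MCC one obtains the pieces of the loss of Crammer and Singer (2001), with a free score for each pair of classes. Larger $r$ gives a hierarchy of convex losses whose approximation ratio tends to one.

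Combining Theorem 1 with boosting gives the reduction.

**Theorem 2 (Upper bound).** For MCC and for MLC there is a reduction of order $m$ with ratio $\alpha_r$. It uses accuracy $\epsilon_0=(\epsilon/c)^{O(m)}$ and makes $(c/\epsilon)^{O(m)}$ calls. Apart from the calls, it uses $n_0(c/\epsilon)^{O(m)}$ examples, arithmetic operations and evaluations of returned predictors.

Every call is made on a distribution with the same input marginal as $\rho$. Base learners that work only under this marginal therefore suffice.

**Theorem 3 (Lower bound).** Suppose a reduction of order $m$ has ratio $\alpha$.

(a) For MCC, $\alpha\ge(1-1/c)\,\alpha_m$.

(b) For MLC with $m=1$, $\alpha\ge2(1-2^{-c})$.

(c) For MLC with $(m+1)^2$ dividing $c-1$,
$$\alpha\ge\Big(1-\frac1c\Big)\Big(1+\frac{4}{\pi^2(m+1)^2}\Big).$$

**Remark 2.** Letting $c\to\infty$ determines the best ratio that is valid for all $c$. For MCC it is exactly $\alpha_m$ (Table 1). For MLC it is exactly $2$ when $m=1$. For general $m$, its excess over one lies between $4/(\pi^2(m+1)^2)$ and $4/(m+1)^2$. The lower bounds allow an arbitrary dependence on $c$, so the polynomial overhead in Theorem 2 costs nothing in the limiting ratio for MCC.

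*Table 1: The optimal ratio for reducing MCC to $m$ classes.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 20 |
|---|---|---|---|---|---|---|---|
| $\alpha_m$ | 2 | 4/3 | 6/5 | 9/8 | 12/11 | 16/15 | 110/109 |

For kernel predictors, Theorem 1 can be used without base learners. Let $K$ be a kernel whose feature map satisfies $\|\phi(x)\|\le1$, and let $h^{\mathbf w}_j(x)=\langle\mathbf w_j,\phi(x)\rangle$. Call $(x,y)$ a *margin error* of $\mathbf w$ if
$$h^{\mathbf w}_y(x)-\max_{j\ne y}h^{\mathbf w}_j(x)<1\quad\text{(MCC)},\qquad \min_jy_jh^{\mathbf w}_j(x)<1\quad\text{(MLC)}.$$
Let $\mathrm{OPT}_B$ be the infimum of the probability of a margin error over all $\mathbf w$ with $\max_j\|\mathbf w_j\|\le B$.

**Theorem 4 (SGD).** Let $\epsilon\in(0,1/2]$. One pass of SGD on the lifted outputs, with kernel $1/(2-K)$, returns a predictor $\hat q$ with
$$\mathbb E\,\mathrm{err}(\hat q)\le\alpha_r\,\mathrm{OPT}_B+\epsilon$$
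for every $\rho$. It uses $(c/\epsilon)^{O(m)}(1/\epsilon)^{O(mB)}$ examples, kernel evaluations and arithmetic operations.

**Remark 3.** A margin error can have hinge loss of order $B$. Surrogate bounds such as those of Wu et al. therefore only certify error $O(B)\,\mathrm{OPT}_B+\epsilon$, although at a much smaller cost. For binary classification, error $\mathrm{OPT}_B+\epsilon$ at fixed $\epsilon$ was reached in time $2^{\widetilde O(B)}$ by Shalev-Shwartz, Shamir and Sridharan (2011). With many outputs, the standard random projection (Arriaga and Vempala 1999) uses dimension of order $B^2\log c$, and enumeration in that dimension puts $B^2$ into the exponent of $c$. For the related binary problem of intersections of $c$ halfspaces, Chandrasekaran et al. (2024) obtain time $c^{\mathrm{poly}(B\log c/\epsilon)}$. In Theorem 4 the exponent of $c$ does not depend on $B$.

## 4 Applications

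Fix $\delta\in(0,1]$ and take $m=\lceil2/\sqrt\delta\,\rceil$, so that $\alpha_r\le1+\delta$. None of the following examples restricts the distribution.

### 4.1 Multi-class classification

**Example 1 (Dictionaries).** Suppose each score is chosen from $N$ given functions, such as decision stumps or pretrained scorers. Empirical risk minimization over the at most $N^m$ choices is a base learner with $n_0=O(m\log(2N)/\epsilon_0^2)$. Theorem 2 gives error $(1+\delta)\mathrm{OPT}+\epsilon$ in time $(cN/\epsilon)^{O(1/\sqrt\delta)}$, against a class with $N^c$ members.

**Example 2 (Linear scores without a margin).** Let $\mathcal X=\mathbb R^d$ and $h_j(x)=\langle\mathbf w_j,x\rangle$, with no norm constraint. The answers to a subproblem on $n_0$ points are determined by the signs of at most $m^2n_0$ linear forms in at most $dm$ variables. There are $(m^2n_0)^{O(dm)}$ sign patterns, and they can be enumerated within a bound of the same form. Empirical risk minimization is therefore a base learner with $n_0=\mathrm{poly}(d,m,1/\epsilon_0)$. We obtain error $(1+\delta)\mathrm{OPT}+\epsilon$ in time $(cd/\epsilon)^{O(d/\delta)}$. Applying the same enumeration to all classes at once has exponent of order $dc$.

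**Example 3 (Kernel machines).** Theorem 4 with $\delta=\epsilon$ gives error $\mathrm{OPT}_B+2\epsilon$ in time $(c\,\epsilon^{-B-1})^{O(1/\sqrt\epsilon)}$. For fixed $\epsilon$, this is polynomial in $c$ whenever $B=O(\log c)$.

### 4.2 Multi-label classification

**Example 4 (Subset error).** Examples 1–3 hold for the subset error with the same running times. In the kernel case, the per-label constraint matters. To predict even one example without a margin error, every $\mathbf w_j$ must have norm at least one. The Frobenius norm of $\mathbf w$ is then at least $\sqrt c$, while $B$ can remain constant.

A common alternative in extreme classification is *precision at one*. The predictor names one label $j$ and errs if $y_j=-1$, and a hypothesis $h$ names the label with the largest score. This criterion looks more forgiving than the subset error, but it admits no reduction of the above kind.

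**Proposition 5.** Define $\mathrm{err}$ and $\mathrm{OPT}$ by precision at one, and let $m^2$ divide $c-1$. Every reduction of order $m$ has ratio at least $(c-1)/(4m^2)$, even if it receives both the MCC and the MLC base learners.

## 5 Conclusion

For the multi-class error and the subset error, competing with the best vector-valued hypothesis up to a factor $1+\delta$ reduces to learning $\Theta(1/\sqrt\delta)$ outputs at a time. This number does not depend on $c$, on the hypothesis class or on the distribution. For MCC we found the optimal ratio exactly.

Our predictors are randomized and need not belong to the hypothesis class, and our lower bounds concern black-box reductions. We leave open the exact ratio for MLC with $m\ge2$, and whether the exponent in the overhead $(c/\epsilon)^{O(m)}$ must grow linearly in $m$.

## A Proofs

### A.1 Proof of Theorem 1

The constant $\beta_r$ comes from the following extremal polynomial.

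**Lemma A.1.** For all $r\ge2$ and $L\ge1$, there is a polynomial $p_L$ of degree less than $\min\{r,L\}$ that is nonnegative on $\{0,\dots,L-1\}$ and satisfies
$$p_L(0)=1,\qquad\sum_{t=0}^{L-1}p_L(t)\le1+(L-1)\beta_r .$$

*Proof.* If $L\le r$, take $p_L(t)=\binom{L-1-t}{L-1}$, whose values are $1,0,\dots,0$.

Let $L>r$. Write $r=2k-1+b$ with $b\in\{0,1\}$, so that $1/\beta_r=k(k+b)$. Put $N=L-1-b\ge k$ and $w(t)=(L-1-t)^b$. We use the Hahn polynomials $Q_i=Q_i(\cdot\,;0,b,N)$ for $0\le i\le N$ (Koekoek, Lesky and Swarttouw 2010, §9.5). They satisfy $\deg Q_i=i$, $Q_i(0)=1$ and
$$\sum_{t=0}^Nw(t)Q_i(t)Q_j(t)=\nu_i\,\mathbb I[i=j],\qquad\nu_i=\frac{(L+i)!\,(N-i)!}{(2i+b+1)\,N!^2}.$$
If $b=1$ then $w(L-1)=0$, so in both cases the sum may be taken over $\{0,\dots,L-1\}$.

Define
$$f=\sum_{i<k}\frac{Q_i}{\nu_i},\qquad p_L=\frac{wf^2}{w(0)f(0)^2}.$$
Then $p_L$ is nonnegative on $\{0,\dots,L-1\}$, has $p_L(0)=1$, and has degree $2k-2+b=r-1$. Orthogonality gives $\sum_tw(t)f(t)^2=\sum_{i<k}1/\nu_i=f(0)$. Hence $\sum_tp_L(t)=1/(w(0)f(0))$.

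For $0\le i\le k$ let
$$a_i=\frac{(L-1)!\,N!}{(L+i-1)!\,(N-i)!}.$$
Since $w(0)N!=(L-1)!$ and $(L+i)-(N-i)=2i+b+1$, we have $w(0)/\nu_i=a_i-a_{i+1}$. As $a_0=1$, summing gives $w(0)f(0)=1-a_k$. Moreover,
$$\frac1{a_k}=\prod_{i<k}\Big(1+\frac{2i+b+1}{N-i}\Big)\ge1+\sum_{i<k}\frac{2i+b+1}{L-1}=1+\frac{k(k+b)}{L-1}.$$
Therefore $\sum_tp_L(t)=1+(1/a_k-1)^{-1}\le1+(L-1)\beta_r$. ∎

*Proof of Theorem 1.*

**Step 1: each score vector orders the outputs.** We associate with $u\in\mathbb R^c$ a linear order on $\mathcal Y$ whose top element is $\psi(u)$. We also associate with each $G\subseteq\mathcal Y$ a set of coordinates $J(G)$ such that the order within $G$ depends only on $(u_j)_{j\in J(G)}$.

In MCC, order the classes by decreasing score, with ties going to the smaller index. Put $J(G)=G$.

In MLC, place $y$ above $y'$ if $y$ agrees with $\psi(u)$ at the first coordinate where $y$ and $y'$ differ. This is the lexicographic order of the vectors $(y_j\operatorname{sgn}u_j)_j$, so it is linear. Let $J(G)$ be the set of first coordinates of disagreement over all pairs in $G$. Each such coordinate comes from a branching node in the binary prefix tree of $G$. This tree has $|G|-1$ branching nodes, so $|J(G)|\le|G|-1$.

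In both cases, if $2\le|T|\le r$ then $1\le|J(T)|\le m$. Moreover, the top element of $T$ equals $\tau_T(\psi_{J(T)}(u))$ for a map $\tau_T:\mathcal Y_{J(T)}\to T$. For $y\in T$ define
$$\mu[y\mid T]=\sum_{b:\,\tau_T(b)=y}\mu_{J(T),b},$$
and put $\mu[y\mid\{y\}]=1$. Then
$$\sum_{y\in T}\mu[y\mid T]=1\quad(\mu\in\mathcal A),\qquad \mathbf e(u)[y\mid T]=\mathbb I[y\text{ is the top of }T].\tag{A.1}$$

**Step 2: polynomials of the rank are affine in $\mu$.** Let $G\subseteq\mathcal Y$ have $L$ elements. Newton's formula gives
$$p_L(t)=\sum_{s<\min\{r,L\}}\theta_s\binom{L-1-t}{s},\qquad\theta_s=\sum_{i=0}^s(-1)^{s-i}\binom si\,p_L(L-1-i).$$
The values of $p_L$ used here lie in $[0,L]$, so $|\theta_s|\le2^sL$. For $y\in G$ define the affine functions
$$P_{G,y}(\mu)=\sum_{T\subseteq G:\ y\in T,\ |T|\le r}\theta_{|T|-1}\,\mu[y\mid T],\qquad\Gamma_{G,y}=\alpha_r(1-P_{G,y}).$$

Suppose that exactly $t$ elements of $G$ lie above $y$ in the order of $u$. Then $y$ is the top of exactly $\binom{L-1-t}{s}$ subsets of $G$ of size $s+1$. By (A.1), $P_{G,y}(\mathbf e(u))=p_L(t)$. Consequently,
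$$\Gamma_{G,y}(\mathbf e(u))\le\alpha_r\,\mathbb I[y\text{ is not the top of }G],\tag{A.2}$$
and the left side depends only on the at most $L$ coordinates in $J(G)$.

By (A.1), the sum $\sum_{y\in G}P_{G,y}(\mu)$ has the same value for all $\mu\in\mathcal A$. At a point $\mathbf e(u)$, each rank occurs once, so this value is $\sum_tp_L(t)$. Lemma A.1 now gives, for all $\mu\in\mathcal A$,
$$\sum_{y\in G}\big(1-\Gamma_{G,y}(\mu)\big)\le L-\alpha_r(L-1)(1-\beta_r)=1.\tag{A.3}$$

Since $\alpha_r\le2$, each entry of the gradient of $\Gamma_{G,y}$ has absolute value at most
$$2L\sum_{s<r}\binom{L-1}s2^s\le(2L)^r.\tag{A.4}$$

**Step 3: the decoder.** To *prune* a list $G$, repeat the following as long as possible. Find the first $y\in G$ with $1-\Gamma_{G,y}(\mu)<\xi$, record the function $\Gamma_{G,y}$ for the current $G$, and delete $y$. By (A.3), a pruned list has at most $1/\xi$ elements. It is nonempty, because $\Gamma_{\{y\},y}=0$.

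The decoder has stages $j=1,\dots,c$.

* In MCC, start from the empty list. At stage $j$, add class $j$ and prune.
* In MLC, start from the list containing only $(1,\dots,1)$. At stage $j$, add a copy of each member with its $j$-th coordinate changed to $-1$, and prune. During this stage all members equal $1$ after coordinate $j$. A member *represents* every $y$ that shares its first $j$ coordinates.

In MCC, each class represents itself. In both cases the lists never have more than $2/\xi$ elements.

Let $G^*$ be the final list. Give each $y\in G^*$ the mass $1-\Gamma_{G^*,y}(\mu)\ge\xi$. These masses sum to at most one by (A.3). Add the remainder to the first member, and call the result $q_\mu$.

For $y\in G^*$, put $\Lambda_{\mu,y}=\Gamma_{G^*,y}$. For $y\notin G^*$, there is a unique stage at which its representative $y'$ was deleted from some list $G$. Let $\Lambda_{\mu,y}$ be the recorded function $\Gamma_{G,y'}$.

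Property (a) is immediate for $y\in G^*$. For other $y$ it follows from $\Lambda_{\mu,y}(\mu)>1-\xi$. If $\psi(u)=y$, then the representative of $y$ is the top of its list in the order of $u$. In MLC this holds because every other member differs from it within the first $j$ coordinates, where it agrees with $\psi(u)$. Hence (A.2) gives (b). Property (c) follows from Step 2 with $L\le2/\xi$.

There are $O(c/\xi)$ deletions, and each $\Gamma_{G,y}$ is a sum of at most $(2/\xi)^r$ terms $\mu[y\mid T]$ with explicit coefficients. This gives the running time. ∎

### A.2 Proof of Theorem 2

We use the regret bound for projected gradient descent. Throughout, $\Pi_{\mathcal C}$ denotes the nearest-point projection onto $\mathcal C$.

**Lemma A.2 (Zinkevich 2003).** Let $\mathcal C$ be a closed convex subset of a Hilbert space. Let $v_1\in\mathcal C$ and $v_{t+1}=\Pi_{\mathcal C}(v_t-\eta g_t)$, where $\|g_t\|\le G$ and $\eta=R/(G\sqrt T)$. Then every $v\in\mathcal C$ with $\|v-v_1\|\le R$ satisfies
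$$\sum_{t=1}^T\langle g_t,v_t-v\rangle\le RG\sqrt T .$$

The next lemma shows that base learners can minimize arbitrary signed costs.

**Lemma A.3.** Let $\gamma:\mathcal X\times\mathcal Y\to[-2M,2M]^D$. One call to each base learner, on fresh examples with the input marginal of $\rho$, yields $g:\mathcal X\to\mathcal M$ such that, for every $h\in\mathcal H$,
$$\mathbb E\big\langle\gamma(x,y),\,g(x)-\mathbf e(h(x))\big\rangle\le4MD\epsilon_0 .$$
The expectation is over $g$ and an independent $(x,y)\sim\rho$.

*Proof.* Fix $S$, and let $\bar\gamma_S$ be the average of $\gamma_{S,b}$ over $b\in\mathcal Y_S$. Give an example $(x,y)$ the new label $b$ with probability
$$\frac1{|\mathcal Y_S|}\Big(1+\frac{\bar\gamma_S(x,y)-\gamma_{S,b}(x,y)}{4M}\Big).$$
These numbers are nonnegative and sum to one. Under the resulting distribution, the error of a predictor $g_S$ is
$$\text{const}+\frac{\mathbb E\sum_b\gamma_{S,b}(x,y)\,g_S(b\mid x)}{4M|\mathcal Y_S|},$$
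where the constant does not depend on $g_S$. The expected cost of the base learner's output thus exceeds that of $\psi_S\circ h$ by at most $4M|\mathcal Y_S|\epsilon_0$. Put $g(x)_{S,b}=g_S(b\mid x)$ and sum over $S$. ∎

*Proof of Theorem 2.* Set
$$\xi=\epsilon/3,\qquad T=\big\lceil(6MD/\epsilon)^2\big\rceil,\qquad\epsilon_0=\epsilon/(12MD).$$
We construct functions $\mu_t:\mathcal X\to\mathcal M$, starting from any constant $\mu_1$. For $t=1,\dots,T$ do the following.

1. Let $\lambda_t(x,y)$ be the gradient of $\Lambda_{\mu_t(x),y}$, and let $d_{t,1}$ be the zero function on $\mathcal X$.

2. For $s=1,\dots,T$, apply Lemma A.3 to the cost $\lambda_t(x,y)-d_{t,s}(x)$. Call the result $g_{t,s}$, and define
$$d_{t,s+1}(x)=\Pi_{[-M,M]^D}\Big(d_{t,s}(x)-\frac M{\sqrt T}\big(g_{t,s}(x)-\mu_t(x)\big)\Big).$$

3. With $\bar d_t=\frac1T\sum_{s=1}^Td_{t,s}$, define
$$\mu_{t+1}(x)=\Pi_{\mathcal M}\Big(\mu_t(x)-\frac{\bar d_t(x)}{M\sqrt T}\Big).$$

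The output is $\hat q(\cdot\mid x)=\frac1T\sum_{t=1}^Tq_{\mu_t(x)}$. The functions $\mu_t$ and $d_{t,s}$ do not depend on $y$. They are evaluated at any $x$ by running these recursions with the stored predictors $g_{t,s}$. There are at most $T^2D$ calls, and $M,D,T\le(c/\epsilon)^{O(m)}$. This gives the stated resource bounds.

Fix $h\in\mathcal H$ and a test example $(x,y)$. Write $\mathbf e=\mathbf e(h(x))$ and suppress the arguments $x,y$. Parts (a) and (b) of Theorem 1 give
$$1-q_{\mu_t}(y)\le\alpha_r\,\mathbb I[\psi(h(x))\ne y]+\xi+\langle\lambda_t,\mu_t-\mathbf e\rangle .$$
Decompose the last term as
$$\langle\bar d_t,\mu_t-\mathbf e\rangle+\frac1T\sum_s\langle g_{t,s}-\mu_t,\,d_{t,s}-\lambda_t\rangle+\frac1T\sum_s\langle\lambda_t-d_{t,s},\,g_{t,s}-\mathbf e\rangle .$$

The average over $t$ of the first term is at most $MD/\sqrt T$. This is Lemma A.2 with comparator $\mathbf e$, $R=\sqrt D$ and $G=M\sqrt D$.

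For each $t$, the second term is at most $MD/\sqrt T$. This is Lemma A.2 with comparator $\lambda_t$, $R=M\sqrt D$ and $G=\sqrt D$. These two bounds hold for every $(x,y)$.

The third term has expectation at most $4MD\epsilon_0$, by Lemma A.3 applied conditionally on the earlier calls. Altogether,
$$\mathbb E\,\mathrm{err}(\hat q)\le\alpha_r\Pr[\psi(h(x))\ne y]+\xi+\frac{2MD}{\sqrt T}+4MD\epsilon_0 .$$
The last three terms sum to at most $\epsilon$. Taking the infimum over $h$ completes the proof. ∎

### A.3 Proof of Theorem 3

We first show that a reduction cannot benefit from a hypothesis whose answer to each subproblem is independent of the label. To cover Proposition 5 as well, we allow any loss $\Delta(a,y)\in[0,1]$ on a finite set of predictions $a$, and any rule $\psi$ with values in that set.

**Lemma A.4.** Let $(A,Y)$ be a random pair in $\mathbb R^c\times\mathcal Y$. Suppose that, for each subproblem with $|S|\le m$, the answer $\psi_S(A)$ is independent of $Y$. Then every reduction of order $m$ with ratio $\alpha$ satisfies
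$$\alpha\,\mathbb E\,\Delta(\psi(A),Y)\ge\min_a\mathbb E\,\Delta(a,Y).$$

*Proof.* Fix $\epsilon$, let $\epsilon_0$ be the accuracy named by the reduction, and let $n_0$ be large. Take $\mathcal X=\{0,1\}^{n_0}$, and draw independent copies $(A_x,Y_x)$ of $(A,Y)$ for $x\in\mathcal X$. Let $\rho$ be the law of $(x,Y_x)$ for uniform $x$. Let $\mathcal H$ contain only the function $x\mapsto A_x$. Over this random choice, $\mathbb E\,\mathrm{OPT}=\mathbb E\,\Delta(\psi(A),Y)$.

*The base learners.* Fix $S$ and put $f(x)=\psi_S(A_x)$. Given a sample of size $n_0$, call an input *frequent* if it occurs at least $\sqrt{n_0}$ times. Define a predictor $g_0$ as follows. At a frequent input, it predicts that input's most common label. Everywhere else, it predicts the most common label among the examples with non-frequent inputs. Ties are broken by a fixed rule. Writing $\widehat{\mathrm{err}}$ for the sample error, the learner returns $g_0$ if
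$$\widehat{\mathrm{err}}(g_0)\le\widehat{\mathrm{err}}(f)+\epsilon_0/2,\tag{A.5}$$
and returns $f$ otherwise.

We check that this is a base learner. Under any distribution, its excess error over $f$ is at most
$$\epsilon_0/2+\big[\mathrm{err}(g_0)-\widehat{\mathrm{err}}(g_0)\big]_++\big[\widehat{\mathrm{err}}(f)-\mathrm{err}(f)\big]_+ .$$
The last term has mean at most $n_0^{-1/2}$. The predictor $g_0$ is determined by at most $\sqrt{n_0}$ of the examples and one further label. There are at most $(n_0+1)^{\sqrt{n_0}}|\mathcal Y_S|$ choices for their indices and this label. Apply Hoeffding's inequality to the remaining examples and take a union bound over these choices. For $n_0\ge|\mathcal Y_S|$, this bounds the mean of the middle term by $O(n_0^{-1/4}\sqrt{\log n_0})$. So Definition 1 holds for all large $n_0$.

*The learners rarely reveal $f$.* Fix any sample, and let the values $f(x)$ be independent with the law of $\psi_S(A)$. On frequent inputs, $g_0$ makes no more mistakes than $f$. On the other examples, the number of mistakes of $f$ is a sum of independent terms, one for each distinct input $x$. The term for $x$ lies in $[0,n_x]$, where $n_x$ is the multiplicity of $x$, and $\sum_xn_x^2\le n_0^{3/2}$. The mean of the sum is an average of the mistake counts of constant predictors, so it is at least the mistake count of $g_0$ on these examples. By Hoeffding's inequality, (A.5) fails with probability at most $\exp(-\epsilon_0^2\sqrt{n_0}/2)$.

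Now consider an *ideal run* of the reduction, including its prediction at one test input, in which every call returns $g_0$. Let $n=\mathrm{poly}(n_0)$ bound the numbers of examples and calls, and cut the ideal run off if it exceeds this bound. The ideal run is determined by $(Y_x)_x$, the sampled inputs and the reduction's coins. Condition on all of these. For each fixed $S$, the values $\psi_S(A_x)$ are still independent with the law of $\psi_S(A)$, by the assumption of the lemma. A union bound over the calls shows that the real and ideal runs coincide, except with probability at most $n\exp(-\epsilon_0^2\sqrt{n_0}/2)$.

With probability at least $1-n2^{-n_0}$, the test input is not among the examples drawn. In that case its label is independent of the ideal prediction. Averaging the guarantee of the reduction over the random instance therefore gives
$$\alpha\,\mathbb E\,\Delta(\psi(A),Y)+\epsilon\ \ge\ (1-n2^{-n_0})\min_a\mathbb E\,\Delta(a,Y)-n\exp\big(-\epsilon_0^2\sqrt{n_0}/2\big).$$
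Let $n_0\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 3(a).* We use two classical quadrature rules, both with positive weights (Abramowitz and Stegun 1964, 25.4.31–32), transferred to $[0,1]$.

* The Radau rule with $k$ nodes is exact up to degree $2k-2$ and has weight $1/k^2$ at the node $1$.
* The Lobatto rule with $k+1$ nodes is exact up to degree $2k-1$ and has weight $1/(k(k+1))$ at the node $1$.

Use the first rule if $m=2k-1$ and the second if $m=2k$. Reading the weights as probabilities gives a random variable $V\in[0,1]$ with
$$\Pr[V=1]=\beta_m,\qquad\mathbb EV^{s-1}=1/s\quad(1\le s\le m).$$

Let $Y$ be uniform on $[c]$ and independent of $V$. Put $A_Y=V$, and draw the other scores independently and uniformly from $[0,1]$. Fix $S$ with $|S|\le m$ and condition on $Y$. If $Y\notin S$, then $\psi_S(A)$ is uniform on $S$. If $Y\in S$, then $\psi_S(A)=Y$ with probability $\mathbb EV^{|S|-1}=1/|S|$, and the other elements of $S$ are equally likely. So $\psi_S(A)$ is uniform in both cases, and is independent of $Y$.

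On the event $V=1$ we have $\psi(A)=Y$ almost surely. Lemma A.4 gives $\alpha(1-\beta_m)\ge1-1/c$. ∎

*Proof of Theorem 3(b).* Let $Y$ be uniform on $\{\pm1\}^c$, and let $A$ equal $Y$ or $-Y$ with probability $1/2$ each. Every single coordinate of $A$ is independent of $Y$. Lemma A.4 gives $\alpha/2\ge1-2^{-c}$. ∎

*Proof of Theorem 3(c).* For $1\le i\le k$ put
$$\omega_{k,i}=\prod_{j\in[k]\setminus\{i\}}\frac{j^2}{j^2-i^2}=(-1)^{i-1}\frac{2\,k!^2}{(k-i)!\,(k+i)!},\qquad\text{so that }|\omega_{k,i}|\le2.\tag{A.6}$$
Let $k=m+1$ and $c=tk^2+1$. Lagrange interpolation gives
$$f(0)=\sum_{i=1}^k\omega_{k,i}\,f(ti^2)\qquad\text{whenever }\deg f\le m.\tag{A.7}$$

Let $U_{j,s}$ be the uniform distribution on the vectors in $\{\pm1\}^c$ that equal $1$ at coordinate $j$ and at exactly $s$ other coordinates. Under $U_{j,s}$, the probability of a fixed pattern on at most $m$ coordinates is a polynomial in $s$ of degree at most $m$. Indeed, it is a constant times a product of falling factorials of $s$ and of $c-1-s$. Define
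$$\nu=\sum_{i\le k,\ i\text{ odd}}\frac{\omega_{k,i}}{ti^2+1}\sum_{j=1}^cU_{j,ti^2},\qquad\nu_j=\nu+U_{j,0}-\sum_{i=1}^k\omega_{k,i}U_{j,ti^2}.$$

A vector with $s+1$ positive coordinates receives the same mass from exactly $s+1$ of the measures $U_{j',s}$. Hence $\frac1{s+1}\sum_{j'}U_{j',s}\ge U_{j,s}$. Since $\omega_{k,i}$ is positive for odd $i$ and negative for even $i$, it follows that $\nu_j\ge U_{j,0}\ge0$.

By (A.7), $\nu_j$ and $\nu$ have the same marginal on every set of at most $m$ coordinates. In particular they have the same total mass,
$$Z=\sum_{i\le k,\ i\text{ odd}}\omega_{k,i}\,\frac{tk^2+1}{ti^2+1}\le2k^2\sum_{i\text{ odd}}\frac1{i^2}=\frac{\pi^2k^2}4 .$$

Choose $j$ uniformly from $[c]$. Let $Y$ be the vector whose only positive coordinate is $j$, and draw $A$ from $\nu_j/Z$. Any $m$ coordinates of $A$ are independent of $Y$. Also $\Pr[A=Y]\ge1/Z$, because $U_{j,0}$ is the point mass at $Y$. Lemma A.4 gives $\alpha(1-1/Z)\ge1-1/c$, and hence $\alpha\ge(1-1/c)(1+1/Z)$. ∎

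### A.4 Proof of Theorem 4

Put $\xi=\epsilon/3$. The kernel $1/(2-K)$ has the feature map
$$\Phi(x)=\bigoplus_{s\ge0}2^{-(s+1)/2}\phi(x)^{\otimes s},\qquad\|\Phi(x)\|\le1.$$
Let $\mathcal V$ be the space of tuples $\mathbf v=(\mathbf v_{S,b})$ of vectors in this feature space such that $\sum_b\mathbf v_{S,b}=0$ for every $S$. We give it the Frobenius norm. Each $\mathbf v\in\mathcal V$ defines a map $\mu^{\mathbf v}:\mathcal X\to\mathcal A$ by
$$\mu^{\mathbf v}(x)_{S,b}=1/|\mathcal Y_S|+\langle\mathbf v_{S,b},\Phi(x)\rangle .$$

**Step 1: a smoothed comparator.** Let $k=\lceil\log_4(8/\xi^2)\rceil$ and $\sigma=4\pi k$. Let $\varphi$ be the probability density proportional to $\big(\sin(2\pi t)/(2\pi t)\big)^{2k}$. Before normalization, its integral over $|t|\le1/4$ is at least $\frac12(2/\pi)^{2k}$, and its integral over $|t|\ge1/2$ is at most $\pi^{-2k}$. So if $U\in\mathbb R^c$ has independent coordinates with density $\varphi$, then
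$$\Pr\big[|U_j|\ge1/2\big]\le2\cdot4^{-k}\le\xi^2/4.\tag{A.8}$$

Bernstein's inequality states that $\|f'\|_{L_1}\le\sigma\|f\|_{L_1}$ if the Fourier transform of $f$ is supported in $[-\sigma,\sigma]$. It applies to $\varphi$ and its derivatives, and gives $\|\varphi^{(s)}\|_{L_1}\le\sigma^s$. Consider
$$F_{S,b}(u)=\Pr[\psi_S(u+U)=b]-1/|\mathcal Y_S| .$$
This is the convolution, in the variables $(u_j)_{j\in S}$, of a function bounded by one with a product of copies of $\varphi$. All its partial derivatives of order $s$ are therefore bounded by $\sigma^s$, and its Taylor series at $0$ converges to it everywhere.

Fix $\mathbf w$ with $\max_j\|\mathbf w_j\|\le B$. At $u=h^{\mathbf w}(x)$, the Taylor term of degree $s$ equals $\langle W_s,\phi(x)^{\otimes s}\rangle$, where
$$W_s=\frac1{s!}\sum_{j_1,\dots,j_s\in S}\partial_{j_1}\cdots\partial_{j_s}F_{S,b}(0)\;\mathbf w_{j_1}\otimes\dots\otimes\mathbf w_{j_s},\qquad\|W_s\|\le\frac{(\sigma mB)^s}{s!}.$$
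Put $\mathbf v^*_{S,b}=\bigoplus_s2^{(s+1)/2}W_s$. Since $\sum_bF_{S,b}=0$, we have $\mathbf v^*\in\mathcal V$. Moreover,
$$\mu^{\mathbf v^*}(x)=\mathbb E_U\,\mathbf e\big(h^{\mathbf w}(x)+U\big),\qquad\|\mathbf v^*\|\le R:=\sqrt{2D}\,\exp\big(\sqrt2\,\sigma mB\big).\tag{A.9}$$

**Step 2: the cost of the comparator.** We claim that, for all $\mu\in\mathcal A$ and all $(x,y)$,
$$\Lambda_{\mu,y}\big(\mu^{\mathbf v^*}(x)\big)\le\alpha_r\,\mathbb I[(x,y)\text{ is a margin error of }\mathbf w]+\xi.\tag{A.10}$$
By (A.9), the left side equals $\mathbb E_U\,\Lambda_{\mu,y}(\mathbf e(h^{\mathbf w}(x)+U))$. This is at most $\alpha_r$ by Theorem 1(b), which proves the claim for margin errors.

Suppose $(x,y)$ is not a margin error. By Theorem 1(c), we may set all but $2/\xi$ fixed coordinates of $U$ to zero without changing the expression. If the remaining coordinates have absolute value below $1/2$, the perturbed scores still predict $y$. By Theorem 1(b) and (A.8), the expectation is at most $\alpha_r(2/\xi)(\xi^2/4)\le\xi$.

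**Step 3: the algorithm.** Start from $\mathbf v_1=0$. On the example $(x_t,y_t)$, let $\Lambda_t=\Lambda_{\mu^{\mathbf v_t}(x_t),y_t}$, with gradient $\lambda_t$, and update
$$\mathbf v_{t+1}=\Pi_{\mathcal V}\big(\mathbf v_t-\eta\,\lambda_t\otimes\Phi(x_t)\big),\qquad\eta=\frac R{M\sqrt{Dn}} .$$
The projection subtracts the mean of $\lambda_t$ within each block $S$, so the iterates can be stored as kernel expansions. Since $\|\lambda_t\otimes\Phi(x_t)\|\le M\sqrt D$, Lemma A.2 gives
$$\sum_{t=1}^n\Big(\Lambda_t\big(\mu^{\mathbf v_t}(x_t)\big)-\Lambda_t\big(\mu^{\mathbf v^*}(x_t)\big)\Big)\le RM\sqrt{Dn}.$$

Output $\hat q(\cdot\mid x)=\frac1n\sum_{t=1}^nq_{\mu^{\mathbf v_t}(x)}$. The iterate $\mathbf v_t$ is independent of $(x_t,y_t)$. Theorem 1(a) and (A.10) therefore give
$$\mathbb E\,\mathrm{err}(\hat q)\le\alpha_r\Pr[\text{margin error of }\mathbf w]+2\xi+RM\sqrt{D/n}.$$
Take $n=\lceil R^2M^2D/\xi^2\rceil=(c/\epsilon)^{O(m)}(1/\epsilon)^{O(mB)}$, and then the infimum over $\mathbf w$. The running time is $n^2(c/\epsilon)^{O(m)}$, which is of the same form. ∎

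### A.5 Proof of Proposition 5

Write $c=tm^2+1$. Let $U_s$ be the uniform distribution on the score vectors whose last coordinate is $0$ and whose other coordinates are signs, exactly $s$ of them positive. As before, its marginals on at most $m$ coordinates are polynomials in $s$ of degree at most $m$.

Lagrange interpolation at the nodes $0,t,4t,\dots,m^2t$ gives $f(1)=\sum_{i=0}^ml_if(ti^2)$ whenever $\deg f\le m$. Here $l_0=\prod_{j=1}^m\big(1-1/(tj^2)\big)\ge0$. For $i\ge1$, (A.6) gives
$$|l_i|=\frac1{ti^2}\prod_{j\in[m]\setminus\{i\}}\frac{tj^2-1}{t\,|j^2-i^2|}\le\frac{|\omega_{m,i}|}{ti^2}\le\frac2{ti^2}.$$
The measures
$$\nu_+=U_1+\sum_{i:\,l_i<0}|l_i|\,U_{ti^2},\qquad\nu_-=\sum_{i:\,l_i>0}l_i\,U_{ti^2}$$
have the same total mass $Z\ge1$ and the same marginals on any $m$ coordinates.

Choose a uniform sign. Let $Y=\pm(1,\dots,1,-1)$ and draw $A$ from $\nu_\pm/Z$, both according to that sign. Any $m$ coordinates of $A$ are independent of $Y$, so Lemma A.4 applies with both kinds of subproblem.

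If the sign is $+$, the largest score is always among the first $c-1$, and these labels are all relevant. If the sign is $-$, the largest score belongs to the relevant label $c$, except with probability at most $\sum_{i\ge1}|l_i|\le4/t$. The expected loss of $A$ is thus at most $2/t$, while every fixed label has expected loss $1/2$. Lemma A.4 gives $\alpha\ge t/4$. ∎

## References

Abramowitz, M., and Stegun, I. 1964. *Handbook of Mathematical Functions.* National Bureau of Standards.

Allwein, E.; Schapire, R.; and Singer, Y. 2000. Reducing multiclass to binary: a unifying approach for margin classifiers. *JMLR* 1.

Arriaga, R., and Vempala, S. 1999. An algorithmic theory of learning: robust concepts and random projection. *FOCS.*

Beygelzimer, A.; Langford, J.; and Ravikumar, P. 2009. Error-correcting tournaments. *ALT.*

Bogdanov, A.; Ishai, Y.; Viola, E.; and Williamson, C. 2016. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO.*

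Chandrasekaran, G.; Klivans, A.; Kontonis, V.; Meka, R.; and Stavropoulos, K. 2024. Smoothed analysis for learning concepts with low intrinsic dimension. *COLT.*

Cohen, A.; Erez, L.; Hanneke, S.; Koren, T.; Mansour, Y.; Moran, S.; and Zhang, Q. 2025. Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint.

Crammer, K., and Singer, Y. 2001. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR* 2.

Daniely, A.; Sabato, S.; and Shalev-Shwartz, S. 2012. Multiclass learning approaches: a theoretical comparison with implications. *NIPS.*

Diakonikolas, I.; Iakovidis, G.; and Ma, M. 2026. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

Diakonikolas, I.; Kane, D.; and Ma, M. 2026. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

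Diakonikolas, I.; Kane, D.; and Nelson, J. 2010. Bounded independence fools degree-2 threshold functions. *FOCS.*

Dietterich, T., and Bakiri, G. 1995. Solving multiclass learning problems via error-correcting output codes. *JAIR* 2.

Feldman, V. 2010. Distribution-specific agnostic boosting. *ICS.*

Goldreich, O., and Levin, L. 1989. A hard-core predicate for all one-way functions. *STOC.*

Kalai, A., and Kanade, V. 2009. Potential-based agnostic boosting. *NIPS.*

Koekoek, R.; Lesky, P.; and Swarttouw, R. 2010. *Hypergeometric Orthogonal Polynomials and Their q-Analogues.* Springer.

Lei, Y.; Dogan, Ü.; Zhou, D.-X.; and Kloft, M. 2019. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory* 65.

Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10.

Shalev-Shwartz, S.; Shamir, O.; and Sridharan, K. 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40.

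Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC.*

Tsoumakas, G., and Vlahavas, I. 2007. Random k-labelsets: an ensemble method for multilabel classification. *ECML.*

Wu, L.; Ledent, A.; Lei, Y.; and Kloft, M. 2021. Fine-grained generalization analysis of vector-valued learning. *AAAI.* arXiv:2104.14173.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML.*
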